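\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\renewcommand{\t}{{\mathsf{T}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{assume}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newenvironment{ProofC}{\noindent{\em Proof of Claim 1:\/}}{\hfill $\Box$\par}

\begin{document}
\title{Order-Sharp Sampling Limits for Cooperative Tracking Control of Multiple Mobile Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how slowly unicycle robots may sample while tracking a leader over a fixed, leader-rooted directed network under the distributed law of Xu, Su, and Cai. The leader stays in a bounded region. Its angular velocity is bounded by $\bar\omega$, is $L$-Lipschitz, and is persistently exciting with root-mean-square level $\sigma$. First, it is shown that no sampling period works for all leaders: for any graph, gains and period, an arbitrarily small oscillation of the leader's heading destabilizes the loop. Then, for $\bar\omega\ge2\sigma$, the maximum allowable sampling period is proven to equal $\min\{T_c,\kappa/\bar\omega,\sqrt\kappa\,\sigma/L\}$ up to absolute constants. Here $T_c$ is the sampling limit of first-order consensus and $\kappa$ is the cosine of the largest argument of an eigenvalue of the pinned Laplacian. For variable sampling intervals, the same formula holds with $\kappa$ in place of $\sqrt\kappa$. Finally, one extra scalar per message and a rotating hold are shown to give global $\mathcal K$-exponential tracking of every such leader for all periods below $T_c$.
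\end{abstract}

\section{Introduction}\label{sec-01}
Mobile robots that move in formation exchange data only at discrete instants, and the rate of this exchange is a basic design parameter. For nonholonomic robots its choice is delicate. A unicycle cannot correct a lateral error directly, and a well-known family of tracking laws removes this error only through the turning of the reference.

The cascaded linear law of \cite{PLLN} tracks a reference whose angular velocity is persistently exciting (PE). Strict Lyapunov functions for such loops were built in \cite{ML}, and formations over trees were treated in \cite{MLP}. Xu, Su, and Cai \cite{XSC} reached general directed networks with a law in which each robot transmits only its heading and one position coordinate.

Sampled-data unicycle tracking was analyzed through approximate discrete-time models in \cite{NL}, and through sampled and event-triggered designs in \cite{CPWR,ZLJ}. Explicit sufficient periods are known for nonlinear emulation \cite{NTC} and for nonlinear multi-agent systems \cite{YD}. Sampled networks of harmonic oscillators, which correspond to a constant angular velocity, were studied in \cite{ZZ,SLCY}, with necessary and sufficient conditions on digraphs in \cite{SLCY}. The closest result is \cite[Theorem 3]{XSC}. It gives uniform global asymptotic stability below an explicit period, which tends to zero as the leader's workspace or the PE window grows. In the example of \cite{XSC} this period is about $9.2\times10^{-6}$, although the simulation there succeeds with $0.04$. To our knowledge, no matching necessary condition is known for time-varying PE leaders.

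This paper asks which features of the leader and of the network really limit the sampling period of this law. There are three contributions.

Firstly, some dependence on the leader is shown to be unavoidable. For every rooted graph, all gains and every period, an arbitrarily small sinusoidal steering motion, which is PE, makes the loop exponentially unstable.

Secondly, the worst-case sampling limit is determined up to absolute constants, provided that the bound on the angular velocity is at least twice the PE level. It is the smallest of a consensus limit, a turning limit and an aliasing limit. Neither the workspace nor the PE window enters. The limits for periodic and aperiodic sampling obey different laws, and their ratio can be of order $\sqrt N$ for $N$ followers. The sufficient conditions are explicit and give global $\mathcal K$-exponential stability with an explicit rate.

Thirdly, the turning and aliasing limits are removed by a rotating hold that uses one more transmitted scalar. The leader-independent sampling limit of this law is found exactly.

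Section \ref{sec-02} states the problem and reduces it to a two-dimensional recursion. Section \ref{sec-03} contains the main results. Section \ref{sec-04} evaluates them on two examples, and Section \ref{sec-05} concludes.

\textit{Notations}: $\ii$ is the imaginary unit, $^*$ is the conjugate transpose, and $\Vert\cdot\Vert$ is the Euclidean or the induced norm. We write
\[
u(\theta)=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad
\Phi(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.
\]
A function $f$ diverges exponentially if $\limsup_{t\to\infty}t^{-1}\ln\Vert f(t)\Vert>0$. An absolute constant depends on no data of the problem.

\section{Problem formulation and Preliminaries}\label{sec-02}
The leader, labeled $0$, and the $N$ followers obey
\begin{align*}
\dot x_i=v_i\cos\theta_i,\quad \dot y_i=v_i\sin\theta_i,\quad \dot\theta_i=\omega_i,\qquad i=0,\dots,N,
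\end{align*}
with $\theta_i\in\mathbb R$. The followers know $v_0(t)$ and $\omega_0(t)$. The weight $a_{ij}\ge0$ is positive when follower $i$ hears robot $j\ne i$. The pinned Laplacian $H\in\mathbb R^{N\times N}$ has off-diagonal entries $-a_{ij}$ and diagonal entries $\sum_{j=0}^Na_{ij}$.

Let $[\tilde x_i,\tilde y_i]^\t=\Phi(\theta_i)[x_i,y_i]^\t$. For $s\in\{\theta,\tilde x,\tilde y\}$, let $e_{s_i}=\sum_{j=0}^Na_{ij}(s_i-s_j)$. The common sampling instants $0\le t_0<t_1<\cdots$ tend to infinity. Put $h_k=t_{k+1}-t_k$ and $h=\sup_kh_k$, and call the sampling periodic if $h_k\equiv h$. The law of \cite{XSC} is
\begin{align}\label{law}
\omega_i(t)=\omega_0(t)-k_\omega e_{\theta_i}(t_k),\qquad v_i(t)=v_0(t)-k_ve_{\tilde x_i}(t_k),\qquad t\in[t_k,t_{k+1}),
\end{align}
with $k_v,k_\omega>0$. It \emph{tracks} the leader if $[x_i-x_0,y_i-y_0,\theta_i-\theta_0]\to0$ for all $i$ and all initial states of the followers.

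\begin{assume}\label{A1}
$|x_0(t)|,|y_0(t)|\le M$ for some $M$ and all $t\ge0$.
\end{assume}
\begin{assume}\label{A2}
$\omega_0$ is differentiable, and there are positive numbers $\bar\omega,L,\sigma,T$ such that, for all $t\geq0$,
\[
|\omega_0(t)|\le\bar\omega,\qquad|\dot\omega_0(t)|\le L,\qquad\int_t^{t+T}\omega_0^2(s)\dd s\ge\sigma^2T.
\]
\end{assume}
\begin{assume}\label{A3}
Every follower can be reached from the leader along a directed path.
\end{assume}

\begin{Remark}
These are the hypotheses of \cite{XSC}, with separate names for the bounds on $\omega_0$ and $\dot\omega_0$. The counterexamples below do not depend on $v_0$. Assumption \ref{A1} can thus always be met in them, for instance by $v_0\equiv0$.
\end{Remark}

\begin{Problem}\label{P1}
Fix the graph, the gains and $(\bar\omega,L,\sigma)$. Call a leader admissible if it satisfies Assumptions \ref{A1} and \ref{A2} with these three numbers and with some $M$ and $T$. Let $T_p^*$ be the infimum of $h$ over the periodic sampling sequences for which \eqref{law} fails to track some admissible leader. Let $T_a^*\le T_p^*$ be the same infimum over all sampling sequences. Determine $T_p^*$ and $T_a^*$.
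\end{Problem}

Under Assumption \ref{A3}, the eigenvalues $\lambda_1,\dots,\lambda_N$ of $H$ have positive real parts \cite[Lemma 1]{SH}. Define
\begin{gather}
\kappa_j=\frac{\Re\lambda_j}{|\lambda_j|},\qquad\kappa=\min_j\kappa_j,\qquad
T_c=\min_j\frac{2\Re\lambda_j}{\max\{k_v,k_\omega\}|\lambda_j|^2},\notag\\
\tau_p=\min\Big\{\frac{T_c}2,\ \frac\kappa{\bar\omega},\ \frac{\sqrt\kappa\,\sigma}L\Big\},\qquad
\tau_a=\min\Big\{\frac{T_c}2,\ \frac\kappa{\bar\omega},\ \frac{\kappa\,\sigma}L\Big\}.\label{tau}
\end{gather}

Stack the errors $\theta_i-\theta_0$, $\tilde x_i-\tilde x_0$ and $\tilde y_i-\tilde y_0$ into $\bar\theta,\bar x,\bar y\in\mathbb R^N$. Since $\dot{\tilde x}_i=v_i+\omega_i\tilde y_i$ and $\dot{\tilde y}_i=-\omega_i\tilde x_i$, the closed loop is
\begin{align}
\dot{\bar\theta}&=-k_\omega H\bar\theta(t_k),\notag\\
\dot{\bar x}&=\big(\omega_0I+\operatorname{diag}(\dot{\bar\theta})\big)\bar y+\tilde y_0\dot{\bar\theta}-k_vH\bar x(t_k),\label{CL}\\
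\dot{\bar y}&=-\big(\omega_0I+\operatorname{diag}(\dot{\bar\theta})\big)\bar x-\tilde x_0\dot{\bar\theta}.\notag
\end{align}
Under Assumption \ref{A1}, tracking is equivalent to the convergence of all solutions of \eqref{CL} to zero. We say that \eqref{CL} is globally $\mathcal K$-exponentially stable with rate $\varrho$ if its state has norm at most $M_0(r_0)e^{-\varrho(t-t_0)}$, where $r_0$ is the initial norm and $M_0$ is of class $\mathcal K$.

On the invariant set $\bar\theta=0$, system \eqref{CL} is linear. Its \emph{mode} with gain $g=k_v\lambda_j$ is
\begin{align}\label{mode}
\dot\xi=\omega_0\eta-g\,\xi(t_k),\qquad\dot\eta=-\omega_0\xi,\qquad q=[\xi,\eta]^\t\in\mathbb C^2.
\end{align}
Write $q_k=[\xi_k,\eta_k]^\t=q(t_k)$, $\alpha_k(t)=\theta_0(t)-\theta_0(t_k)$ and $\Delta_k=\alpha_k(t_{k+1})$. Integrating \eqref{mode} gives
\begin{align}\label{step}
q_{k+1}=\Phi(\Delta_k)\Big(q_k-h_kg\,\xi_k\begin{bmatrix}a_k\\b_k\end{bmatrix}\Big),\qquad
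\begin{bmatrix}a_k\\b_k\end{bmatrix}=\frac1{h_k}\int_{t_k}^{t_{k+1}}u(\alpha_k(t))\dd t,
\end{align}
where $a_k^2+b_k^2\le1$. A standard cascade argument, in the spirit of \cite{PLLN,NL}, reduces Problem \ref{P1} to the modes.

\begin{Lemma}\label{L1}
Let Assumptions \ref{A1} and \ref{A3} hold.

(i) If a mode has a solution that does not tend to zero, or one that diverges exponentially, then so does \eqref{CL}.

(ii) Let $h<T_c$, and suppose that every mode satisfies $\Vert q_n\Vert\le C_0e^{-\varrho_q(t_n-t_m)}\Vert q_m\Vert$ for $n\ge m$, with $\varrho_q>0$. Then \eqref{CL} is globally $\mathcal K$-exponentially stable with any positive rate $\varrho<\min\{\varrho_q,\varrho_\theta\}$, where $\varrho_\theta=(1-h/T_c)k_\omega\min_j\Re\lambda_j$.
\end{Lemma}

\begin{Proof}
For (i), set $\bar\theta=0$, multiply $\xi$ and $\eta$ by an eigenvector of $H$, and take the real or the imaginary part.

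For (ii), note that $|1-h_kk_\omega\lambda_j|^2\le1-2\varrho_\theta h_k$. The matrix $H$ is similar to a triangular matrix with arbitrarily small off-diagonal entries. In such coordinates, the one-step matrices of the heading system and of the linear position system are block diagonal up to an arbitrarily small multiple of $h_k$. By the discrete Gronwall inequality, both systems are uniformly exponentially stable with a rate $\varrho'>\varrho$.

Let $Z=[\bar x^\t,\bar y^\t]^\t$. On $[t_k,t_{k+1}]$, let $Z^0$ solve the linear position system with $Z^0(t_k)=Z(t_k)$, so that $\Vert Z^0\Vert\le(1+hk_v\Vert H\Vert)\Vert Z(t_k)\Vert$. The matrix multiplying $Z(t)$ in \eqref{CL} is skew-symmetric, and the held terms cancel in the equation for $Z-Z^0$. Hence
\[
\Vert Z(t)-Z^0(t)\Vert\le C_1h_k\Vert\bar\theta(t_k)\Vert\big(1+\Vert Z(t_k)\Vert\big),\qquad
\Vert\bar\theta(t_k)\Vert\le C_1r_0e^{-\varrho'(t_k-t_0)}
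\]
for some $C_1$. Variation of constants and the discrete Gronwall inequality give the assertion with $M_0(r)=C_2re^{C_2r}$ for some $C_2$.
\end{Proof}

The finer estimates concern the direction of $q_k$. If $h|g|<1$ and $q_0\ne0$, then $q_k\neq0$ for all $k$, and we define the real numbers
\[
U_k=\frac{|\xi_k|^2}{\Vert q_k\Vert^2},\qquad R_k+\ii J_k=\frac{\xi_k\eta_k^*}{\Vert q_k\Vert^2},\qquad w_k=\frac{\sin2\Delta_k}{2h_k}.
\]
They satisfy $U_k^2+R_k^2+J_k^2=U_k\le1$.

\begin{Lemma}\label{L2}
If $|\omega_0|\le\bar\omega$ and $h|g|<1$, then
\begin{gather}
\frac{\Vert q_{k+1}\Vert^2}{\Vert q_k\Vert^2}=1-2h_k\big[(a_kU_k+b_kR_k)\Re g-b_kJ_k\Im g\big]+h_k^2|g|^2(a_k^2+b_k^2)U_k,\label{energy}\\
\Big|w_k-\frac{R_{k+1}-R_k}{h_k}\Big|\le(2\bar\omega+|g|)\sqrt{U_k},\label{Req}\\
\Big|w_kJ_k-\frac{R_{k+1}J_{k+1}-R_kJ_k}{h_k}\Big|\le(\bar\omega+|g|)U_k+\frac{|g|}2(R_{k+1}^2-R_k^2).\label{Jeq}
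\end{gather}
\end{Lemma}

\begin{Proof}
Identity \eqref{energy} follows by taking norms in \eqref{step}. Let $q^+=\Phi(\Delta_k)q_k$. Replacing $q_k$ by $q^+$ leaves $J_k$ unchanged and turns $R_k$ into
\[
R_k\cos2\Delta_k+\tfrac12(1-2U_k)\sin2\Delta_k=R_k+h_k(w_k-f_k),\qquad h_kf_k=2\sin\Delta_k\,(U_k\cos\Delta_k+R_k\sin\Delta_k).
\]
Thus $|f_k|\le2\bar\omega\sqrt{U_k^2+R_k^2}=2\bar\omega\sqrt{U_k-J_k^2}$.

Next, $R+\ii J$ is an entry of the projector $qq^*/\Vert q\Vert^2$. The distance between the projectors of $q^+$ and $q_{k+1}$ is the sine of the angle between the two complex lines. It is therefore at most $\Vert q_{k+1}-q^+\Vert/\Vert q^+\Vert\le h_k|g|\sqrt{U_k}$. Consequently,
\[
R_{k+1}-R_k=h_k(w_k-f_k+\delta_k),\qquad J_{k+1}-J_k=h_k\delta_k',\qquad \delta_k^2+\delta_k'^2\le|g|^2U_k,
\]
which gives \eqref{Req}. The left side of \eqref{Jeq} equals $|J_kf_k-J_k\delta_k-R_{k+1}\delta_k'|$. Here $|J_kf_k|\le\bar\omega U_k$ and $|J_k\delta_k+R_{k+1}\delta'_k|\le\frac{|g|}2(U_k+J_k^2+R_{k+1}^2)$. Since $J_k^2\le U_k-R_k^2$, inequality \eqref{Jeq} follows.
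\end{Proof}

\section{Main Results}\label{sec-03}
We first exhibit the aliasing instability. We then prove sufficient conditions, show that they have the right order, and finally modify the hold.

\subsection{Instability at Every Sampling Period}

\begin{Theorem}\label{T1}
Let Assumption \ref{A3} hold, let $k_v,k_\omega,h>0$ be arbitrary, and let $t_k=kh$. Consider a bounded leader with
\begin{align}\label{weave}
\theta_0(t)=A\sin(\pi t/h-\pi/4),\qquad0<A\le1,
\end{align}
which satisfies Assumption \ref{A2} with $\bar\omega=\pi A/h$, $L=\pi^2A/h^2$, $\sigma=\bar\omega/\sqrt2$ and $T=h$. Then \eqref{law} fails to track this leader. For all sufficiently small $A$, some solution of \eqref{CL} diverges exponentially.
\end{Theorem}

\begin{Proof}
Take any mode, and put $z=hg$ and $p=\Phi(-\theta_0)q$. Then $\dot p=-g\,u(\theta_0(t))u(\theta_0(t_k))^\t p(t_k)$. Let $S=\operatorname{diag}(1,-1)$. Since $u(\theta_0(t+h))=Su(\theta_0(t))$, the vectors $S^kp(t_k)$ are propagated by the constant matrix
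\[
F=S\big(I-z\,m\,u(\theta_0(0))^\t\big),\qquad m=\frac1h\int_0^hu(\theta_0(t))\dd t.
\]
Here $\theta_0(0)=-A/\sqrt2$, $m_1>0$, and $m_2=\frac1\pi\int_{\pi/4}^{3\pi/4}\sin(A\sin s)\dd s>0$. Set $\beta_1=m_1\cos(A/\sqrt2)>0$ and $\beta_2=m_2\sin(A/\sqrt2)>0$. Then $\operatorname{tr}F=-z(\beta_1+\beta_2)$ and $\det F=z(\beta_1-\beta_2)-1$. The eigenvalues of $F$ thus satisfy $(1-\zeta_1)(1-\zeta_2)=2z\beta_1$ and $(1+\zeta_1)(1+\zeta_2)=-2z\beta_2$, so that
\begin{align}\label{cayley}
\frac{1+\zeta_1}{1-\zeta_1}\cdot\frac{1+\zeta_2}{1-\zeta_2}=-\frac{\beta_2}{\beta_1}<0.
\end{align}

Suppose that $|\zeta_1|,|\zeta_2|\le1$. Both factors in \eqref{cayley} then have nonnegative real part. Their product is negative, so both are purely imaginary and $|\zeta_1|=|\zeta_2|=1$. Hence the spectral radius of $F$ is at least one, and it exceeds one unless $|1-z(\beta_1-\beta_2)|=1$.

The number $\beta_1-\beta_2$ is the mean of $\cos(\theta_0(t)-\theta_0(0))$ over $[0,h]$. It is less than one and tends to one as $A\to0$. The equation $|1-zs|=1$ has only two real roots $s$, so the exception does not occur for small $A$. Lemma \ref{L1}(i) completes the proof.
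\end{Proof}

\begin{Remark}
A follower measures its error along the sampled heading, but corrects it along the mean heading of the interval. In \eqref{weave} these two headings lie on opposite sides of the mean course, so the lateral correction has the wrong sign. The gain cancels in \eqref{cayley}, and no tuning helps, although the divergence may be slow. There is no conflict with \cite[Theorem 3]{XSC}, whose period depends on the leader.
\end{Remark}

\begin{Remark}
The recursion for $p(t_k)$ has the form of a Kaczmarz iteration with a mismatched adjoint, studied for randomly chosen rows in \cite{LRS}. Aliasing in a different class of loops, from adaptive control, was examined numerically in \cite{SuB}.
\end{Remark}

\subsection{Admissible Sampling Periods and Convergence Rate}

\begin{Theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold. Suppose that the sampling is periodic with $h\le\tau_p/5$, or arbitrary with $h\le\tau_a/5$. Then \eqref{CL} is globally $\mathcal K$-exponentially stable with rate
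\[
\varrho=\min_j\Big(\Re\lambda_j\cdot\min\Big\{\frac{k_\omega}2,\ \frac{k_v\sigma^2}{16\Lambda_j^2}\Big\}\Big),\qquad\Lambda_j=\frac L\sigma+2\bar\omega+k_v|\lambda_j|.
\]
\end{Theorem}

\begin{Proof}
Fix $g=k_v\lambda_j$ and a nonzero solution of \eqref{step}. Let $\gamma=\sqrt{\kappa_j}$ in the periodic case and $\gamma=\kappa_j$ in the arbitrary case. Then $\kappa_j\le\gamma\le1$, and \eqref{tau} gives
\begin{align}\label{small}
h|g|\le\kappa_j/5,\qquad h\bar\omega\le\kappa_j/5,\qquad hL\le\gamma\sigma/5,\qquad h\Lambda_j\le0.8\gamma.
\end{align}
On a window $[t_m,t_n]$, write
\[
\av f=\frac1{t_n-t_m}\sum_{k=m}^{n-1}h_kf_k,\qquad\Omega_k=\frac{\Delta_k}{h_k},\qquad W=\av{\Omega^2}^{1/2},\qquad X=\av U^{1/2}.
\]
Terms $o(1)$ vanish as $t_n-t_m\to\infty$, uniformly in $m$ and in the solution. All windows in the following three steps are sufficiently long in this uniform sense.

\textit{Step 1: Show that turning forces a longitudinal error.} The variance of $\omega_0$ over a sampling interval is at most $L^2h^2/12$, and its mean is $\Omega_k$. Hence $W^2\ge\sigma^2-L^2h^2/12-o(1)$. By \eqref{small},
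\begin{align}\label{Wlow}
W\ge0.99\sigma,\qquad Lh\le0.203\gamma W.
\end{align}
Let $\varpi_k=\omega_0(t_{k+1})$. Then $|\varpi_k-\Omega_k|\le Lh/2\le0.102W$. Since $|\Delta_k|\le0.2$, the number $w_k$ equals $\Omega_k$ times a factor in $[0.973,1]$. Therefore
\[
\av{\varpi w}\ge0.871W^2,\qquad\av{\varpi^2}^{1/2}\le1.102W.
\]
Summation by parts gives
\[
\sum_{k=m}^{n-1}\varpi_k(R_{k+1}-R_k)=\omega_0(t_n)R_n-\omega_0(t_m)R_m-\sum_{k=m}^{n-1}\big(\omega_0(t_{k+1})-\omega_0(t_k)\big)R_k.
\]
Multiply \eqref{Req} by $|\varpi_k|$, average, and use $|R_k|\le\sqrt{U_k}$. This yields
\[
0.871W^2\le LX+1.102(2\bar\omega+|g|)WX+o(1)\le1.102\Lambda_jWX+o(1).
\]
Together with \eqref{small} and \eqref{Wlow}, it follows that
\begin{align}\label{obs}
W\le1.27\Lambda_jX,\qquad hW\le1.02\gamma X,\qquad Lh^2\le0.21\gamma^2X.
\end{align}

\textit{Step 2: Estimate the mismatch $b_k$.} On $[t_k,t_{k+1}]$, the function $\alpha_k$ differs from its chord by at most $\frac L2(t-t_k)(t_{k+1}-t)$. Thus $b_k$ is within $Lh^2/12$ of $(1-\cos\Delta_k)/\Delta_k$, read as zero when $\Delta_k=0$. For real $\Delta$,
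\[
\Big|\frac{1-\cos\Delta}\Delta\Big|\le\frac{|\Delta|}2,\qquad\Big|\frac{1-\cos\Delta}\Delta-\frac{\sin2\Delta}4\Big|\le\frac{|\Delta|^3}3.
\]
Put $\epsilon_k=b_k-h_kw_k/2$. By \eqref{small} and \eqref{obs},
\begin{align}\label{bbound}
\av{b^2}^{1/2}\le\frac{hW}2+\frac{Lh^2}{12}\le0.53\gamma X,\qquad
\av{\epsilon^2}^{1/2}\le\frac{(h\bar\omega)^2hW}3+\frac{Lh^2}{12}\le0.032\kappa_jX.
\end{align}

\textit{Step 3: Show that the mode contracts.} Let $\Gamma=(t_n-t_m)^{-1}\ln(\Vert q_n\Vert/\Vert q_m\Vert)$. Apply $\ln(1+s)\le s$ to \eqref{energy}. Since $a_k\ge\cos0.2\ge0.98$ and $h|g|^2/2\le0.1\Re g$,
\begin{align}\label{Gamma}
\Gamma\le-0.88X^2\Re g-\av{bR}\Re g+\av{bJ}\Im g.
\end{align}

Case 1: arbitrary sampling. Since $R_k^2+J_k^2\le U_k$ and $\gamma=\kappa_j$, the last two terms of \eqref{Gamma} sum to at most $|g|\av{b^2}^{1/2}X\le0.53X^2\Re g$.

Case 2: periodic sampling. Now $b_k=hw_k/2+\epsilon_k$, and both differences in \eqref{Jeq} telescope under averaging. By \eqref{small} and \eqref{bbound},
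\[
|\av{bJ}|\le\tfrac h2(\bar\omega+|g|)X^2+0.032\kappa_jX^2+o(1)\le0.232\kappa_jX^2+o(1).
\]
Also $|\av{bR}|\le0.53X^2$ and $\kappa_j|\Im g|\le\Re g$. Hence $\Gamma\le-0.118X^2\Re g+o(1)$.

By \eqref{Wlow} and \eqref{obs}, $X\ge0.99\sigma/(1.27\Lambda_j)$. In both cases, therefore,
\[
\Gamma\le-0.11X^2\Re g\le-\frac{\sigma^2\Re g}{15\Lambda_j^2}
\]
on all sufficiently long windows. On shorter windows, \eqref{step} gives $\Gamma\le|g|$. Lemma \ref{L1}(ii) now applies, with $\varrho_\theta\ge0.9k_\omega\min_j\Re\lambda_j$.
\end{Proof}

\begin{Remark}
The term $\omega_0R$ in Step 1 is a normalized form of the cross term in the strict Lyapunov functions of \cite{ML,XSC}. The additional ingredient is the product $RJ$ in \eqref{Jeq}, which is not quadratic in the state. It cancels the leading effect of the hold on a complex mode when the period is constant.
\end{Remark}

\begin{Remark}
Theorem \ref{T2} goes beyond \cite[Theorem 3]{XSC} in three respects. The period does not involve $M$ or $T$ and depends on the graph only through its spectrum. Variable intervals are covered. The stability is $\mathcal K$-exponential, which \cite{XSC} proves for continuous feedback.
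\end{Remark}

\subsection{Sharpness of the Sampling Limits}

\begin{Theorem}\label{T3}
There is an absolute constant $C$ such that, under Assumption \ref{A3}, for all gains and all $(\bar\omega,L,\sigma)$ with $\bar\omega\ge2\sigma$,
\[
\tau_p/5\le T_p^*\le C\tau_p,\qquad\tau_a/5\le T_a^*\le C\tau_a.
\]
If $H$ has real spectrum, one may take $C=\sqrt2\pi$. Thus, for $\bar\omega\ge2\sigma$, Problem \ref{P1} is solved up to absolute constants.
\end{Theorem}

\begin{Proof}
The lower bounds are Theorem \ref{T2}. Since $T_a^*\le T_p^*$, the upper bounds follow from the three steps below. When $\kappa=1$, the first two suffice.

\textit{Step 1: Show that $T_p^*\le\min\{T_c,\pi\kappa/\bar\omega\}$.} For $h=2\Re\lambda_j/(k_\omega|\lambda_j|^2)$, we have $|1-hk_\omega\lambda_j|=1$, so some heading error does not converge.

Next take the admissible angular velocity $\omega_0\equiv\bar\omega$, and put $\Delta=h\bar\omega$ and $g=k_v\lambda_j$. The matrix of \eqref{step} is constant, with characteristic polynomial
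\[
\chi(\zeta)=\zeta^2-2\zeta\cos\Delta+1+\frac{g\sin\Delta}{\bar\omega}(\zeta-1).
\]
As $H$ is real, we may assume $\Im g\le0$. Then $g=-\ii|g|e^{\ii\varphi}$ with $\varphi=\arcsin\kappa_j$, and
\[
\tfrac14e^{-2\ii\varphi}\chi(e^{2\ii\varphi})=\sin^2\frac\Delta2+\frac{\kappa_j|g|}{2\bar\omega}\sin\Delta-\kappa_j^2.
\]
The right side is negative at $\Delta=0$. It is nonnegative at $\Delta=2\arcsin\kappa_j$, and also at $\Delta=2\arctan(\kappa_j\bar\omega/|g|)$, where it equals $(1-\kappa_j^2)\sin^2(\Delta/2)$. So $\chi$ has a root of modulus one for some positive $\Delta$ not exceeding either value. By Lemma \ref{L1}(i),
\begin{align}\label{circ}
T_p^*\le\min\{2\kappa_j/|g|,\ \pi\kappa_j/\bar\omega\}\qquad\text{for every }j.
\end{align}

\textit{Step 2: Show that $T_p^*\le\sqrt2\pi\sigma/L$.} Let $h=\sqrt2\pi\sigma/L$. If $h\ge\pi/\bar\omega$, use Step 1. Otherwise $A=\sqrt2\sigma h/\pi\le1$. The leader \eqref{weave} then has PE level $\sigma$, with $|\omega_0|\le\sqrt2\sigma\le\bar\omega$ and $|\dot\omega_0|\le L$. It is admissible, and Theorem \ref{T1} applies.

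\textit{Step 3: Obtain the dependence of the aliasing limit on $\kappa$.} Let $(T^*,\gamma)$ be $(T_p^*,\sqrt\kappa)$ in the periodic case and $(T_a^*,\kappa)$ in the arbitrary case. Choose $g=k_v\lambda_j$ with $\kappa_j=\kappa$ and $\Im g\ge0$. The following claim is proved in the Appendix.

\begin{Claim}\label{C1}
\textit{There are absolute constants $\varepsilon\in(0,1/2)$ and $K\ge1$ with the following property. Suppose that $\bar\omega\geq2\sigma$ and
\[
\text{(a) }K\gamma\le\varepsilon,\qquad\text{(b) }|g|+\bar\omega\le\varepsilon L/\sigma,\qquad\text{(c) }h(|g|+\bar\omega)\le6\kappa,
\]
where $h=3\pi\sigma/(nL)$ and $n=\lfloor1/(K\gamma)\rfloor$. Then \eqref{mode} has an exponentially divergent solution for some admissible leader and some sampling sequence with $\sup_kh_k=h$. In the periodic case, $h_k\equiv h$.}
\end{Claim}

By \eqref{circ}, $T^*(|g|+\bar\omega)\le6\kappa$. If (a) fails, Step 2 gives $T^*\le\sqrt2\pi(K/\varepsilon)\gamma\sigma/L$. If (b) fails, then $T^*\le(6/\varepsilon)\kappa\sigma/L\le(6/\varepsilon)\gamma\sigma/L$. Suppose that (a) and (b) hold. If (c) fails, then $T^*<h$, and if (c) holds, Claim \ref{C1} and Lemma \ref{L1}(i) give $T^*\le h$. Moreover, $h\le6\pi K\gamma\sigma/L$ because $n\ge1/(2K\gamma)$. In every case $T^*\le C\gamma\sigma/L$ with an absolute $C$.
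\end{Proof}

\begin{Remark}
Step 1 is a harmonic-oscillator computation of the kind made in \cite{ZZ,SLCY}. The third term of \eqref{tau} cannot be seen with a constant angular velocity. Theorem \ref{T3} also shows that a stability test that covers all sequences with $h_k\le h$ must lose a factor of order $\kappa^{-1/2}$ for periodic sampling whenever the third term of $\tau_p$ is the smallest.
\end{Remark}

\begin{Remark}
The real-spectrum case includes undirected and acyclic follower graphs. For complex spectra, the constant $C$ is not computed. Some gap between $\sigma$ and $\bar\omega$ is needed in Theorem \ref{T3}: if $\sigma=\bar\omega$, only $\omega_0\equiv\pm\bar\omega$ is admissible, and $L$ plays no role.
\end{Remark}

\subsection{Sampled-Data Control Synthesis with a Rotating Hold}
Let each robot also transmit $\tilde y_i(t_k)$. Keep $\omega_i$ as in \eqref{law}, and use
\begin{align}\label{law2}
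v_i(t)=v_0(t)-k_v\big[e_{\tilde x_i}(t_k)\cos\alpha_k(t)+e_{\tilde y_i}(t_k)\sin\alpha_k(t)\big],\qquad t\in[t_k,t_{k+1}).
\end{align}
The angle $\alpha_k(t)=\int_{t_k}^t\omega_0(s)\dd s$ is computed causally from a signal that \eqref{law} already uses.

\begin{Theorem}\label{T4}
Under Assumptions \ref{A1}--\ref{A3}, for any $\bar\omega,L,\sigma$, the closed loop with \eqref{law2} is globally $\mathcal K$-exponentially stable for every sampling sequence with $h<T_c$. For every constant period $h>T_c$, tracking fails for some leader with constant nonzero angular velocity.
\end{Theorem}

\begin{Proof}
In \eqref{CL}, the held vector $\bar x(t_k)$ becomes $\bar x(t_k)\cos\alpha_k+\bar y(t_k)\sin\alpha_k$. The proof of Lemma \ref{L1} applies unchanged to the new modes. With $p_k=\Phi(-\theta_0(t_k))q_k$, these are
\[
p_{k+1}=(I-gG_k)p_k,\qquad G_k=\int_{t_k}^{t_{k+1}}u(\theta_0(t))u(\theta_0(t))^\t\dd t,\qquad0\le G_k\le h_kI.
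\]
Since $G_k^2\le h_kG_k$,
\begin{align}\label{dec}
\Vert p_{k+1}\Vert^2\le\Vert p_k\Vert^2-2(1-h/T_c)(\Re g)\,p_k^*G_kp_k.
\end{align}

Let $T_1=T+\sigma/(2L)$, and take a window with $T_1\le t_n-t_m\le T_2:=T_1+h$. By Assumption \ref{A2}, it contains an interval of length $\sigma/(2L)$ on which $\sigma/2\le|\omega_0|\le\bar\omega$. There the heading sweeps an arc of length at least $\ell=\sigma^2/(4L)$. Hence $\sum_{k=m}^{n-1}G_k\ge\beta I$ with $\beta=(\ell-|\sin\ell|)/(2\bar\omega)>0$.

Put $E=\sum_{k=m}^{n-1}p_k^*G_kp_k$. By the Cauchy--Schwarz inequality, $\Vert p_k-p_m\Vert\le|g|\sqrt{T_2E}$ on the window. Therefore
\[
\sqrt\beta\,\Vert p_m\Vert\le\Big(\sum_{k=m}^{n-1}p_m^*G_kp_m\Big)^{1/2}\le(1+|g|T_2)\sqrt E.
\]
For $h<T_c$, this and \eqref{dec} give a uniform contraction over each such window, and Lemma \ref{L1}(ii) applies.

If $h>T_c$, then $|1-hk_\omega\lambda_j|>1$ or $|1-hk_v\lambda_j|>1$ for some $j$. In the first case the heading system is unstable. In the second, take $\omega_0\equiv\omega$. The one-step matrix for $q_k$ is constant and tends to $\operatorname{diag}(1-hk_v\lambda_j,1)$ as $\omega\to0$. It is thus unstable for small $\omega\ne0$.
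\end{Proof}

\begin{Remark}
Law \eqref{law2} applies the model-based hold of \cite{MA}, and the contraction estimate is the classical one for PE gradient algorithms \cite{SB}. It works because it aligns the measured direction with the actuated one, which removes the mismatch behind Theorem \ref{T1}.
\end{Remark}

\section{Numerical example}\label{sec-04}
The numbers below are evaluated from the theorems, without simulation. We use the fact that every eigenvalue of a nonsingular $N\times N$ $\mathcal M$-matrix, $N\ge2$, satisfies $|\arg\lambda|\le\pi/2-\pi/N$ \cite{K}. Thus $\kappa\ge\sin(\pi/N)$.

The example of \cite{XSC} has $N=4$, $k_v=1$, $k_\omega=0.5$ and $\omega_0=0.8-(400t+800)^{-1/2}$. We may take $\bar\omega=0.8$, $\sigma=0.76$ and $L=0.009$. Consider any graph that satisfies Assumption \ref{A3} and has weights at most one, and let $d\le4$ be the largest diagonal entry of $H$. Gershgorin's theorem gives $|\lambda_j-d|\le d$, so $T_c\ge1/d$. Also $\kappa/\bar\omega>0.88$ and $\kappa\sigma/L>59$. Theorem \ref{T2} therefore certifies every sampling sequence with $h\le0.025$ on all these graphs, and with $h\le0.05$ when $d\le2$. The period certified in \cite{XSC} for its four-follower graph is $9.1764\times10^{-6}$.

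Next, take a directed ring of $N$ followers with unit weights, in which each follower also hears the leader with weight $N^{-2}$. The eigenvalues of $H$ are $1+N^{-2}-e^{2\pi\ii l/N}$, so $\kappa$ is of order $1/N$. With unit gains, $T_c\ge1/2$. Let $\sigma=L=1/N$ and $\bar\omega=2/N$. By Theorem \ref{T3},
\[
T_p^*=\Theta(N^{-1/2}),\qquad T_a^*=\Theta(N^{-1}).
\]
In contrast, by Theorem \ref{T4}, law \eqref{law2} tolerates every $h<1/2$ for all $N$.

\section{Conclusions}\label{sec-05}
The sampled-data tracking law of \cite{XSC} has no leader-independent sampling period. For leader classes with $\bar\omega\ge2\sigma$, its periodic and aperiodic sampling limits were determined up to absolute constants. They are set by the consensus limit, the turning rate $\bar\omega$, the bandwidth $L/\sigma$ of the excitation, and the spectral angle of the network. A rotating hold leaves only the consensus limit. The optimal constants, the sharp order for $\sigma<\bar\omega<2\sigma$, and asynchronous sampling are not settled here.

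\appendix
\begin{ProofC}
All constants in $O(\cdot)$ are absolute and independent of $\varepsilon$ and $K$. We take $\varepsilon$ small first and $K$ large last.

\textit{Step 1: Construct the leader and the sampling sequence.} Put
\[
\nu=\frac L{3\sigma},\qquad A=\frac{9\sigma^2}{2L},\qquad P=\frac{2\pi}\nu=2nh.
\]
By (a), (b) and $\sigma\le\bar\omega/2$, each of $A$, $|g|P$, $1/n$ and $\kappa$ is $O(\varepsilon)$. Let
\[
\theta_0(t)=-A\cos\nu t-|g|At+B(1-\cos2n\nu t).
\]
In the periodic case, take $B=A/(4n^2)$ and $t_k=kh$. In the arbitrary case, take $B=0$, sample with step $h$ on $[0,P/2]$ and with step $h/2$ on $[P/2,P]$, and repeat with period $P$. In both cases the last term of $\theta_0$ vanishes at all sampling instants.

We have $|\dot\omega_0|\le2A\nu^2=L$ and
\begin{align}\label{om}
\omega_0(t)=A\nu\big(\sin\nu t+O(\varepsilon)\big),\qquad A\nu=3\sigma/2.
\end{align}
For small $\varepsilon$, this gives $|\omega_0|\le2\sigma\le\bar\omega$, and the mean of $\omega_0^2$ over a period is $\frac98\sigma^2(1+O(\varepsilon))\ge\sigma^2$. So the leader is admissible with $T=P$. Moreover, $\alpha_k=O(A/n)$, so $a_k=1+O(\varepsilon)$ and $b_k=O(A/n)$.

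\textit{Step 2: Find a solution with periodic direction.} Write $\xi_k/\eta_k=\tan\phi_k$, with $\phi_k$ complex and small. The rotation in \eqref{step} adds $\Delta_k$ to this angle. Thus, as long as $|\phi_k|\le4A$,
\[
\phi_{k+1}=\Delta_k+\arctan\frac{(1-h_kga_k)\tan\phi_k}{1-h_kgb_k\tan\phi_k}=\phi_k+\Delta_k-h_kg\,\phi_k\big(1+O(\varepsilon)\big).
\]
Substitute $\phi_k=-A\cos\nu t_k-A|g|/g+d_k$. Since $\Delta_k=-A(\cos\nu t_{k+1}-\cos\nu t_k)-|g|Ah_k$, we obtain
\begin{align}\label{drec}
d_{k+1}=d_k-h_kg\big(d_k-A\cos\nu t_k+O(\varepsilon A)\big)\qquad\text{if }|d_k|\le2A.
\end{align}

Let $t_l=P$ and $|d_0|\le A$. As $|g|P=O(\varepsilon)$, induction gives $|d_k|\le2A$ and $d_k=d_0+O(\varepsilon A)$ for $k\le l$. The Riemann sum $\sum_{k<l}h_k\cos\nu t_k$ is $O(\nu hP)=O(\varepsilon P)$. Summing \eqref{drec} yields
\[
d_l=d_0-gP\big(d_0+O(\varepsilon A)\big).
\]
The continuous map $d_0\mapsto d_0+(d_l-d_0)/(gP)$ therefore has values $O(\varepsilon A)$, and it sends the disc $|d_0|\le A$ into itself. Brouwer's theorem gives a fixed point, at which $d_l=d_0=O(\varepsilon A)$.

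Both $\omega_0$ and the sampling pattern have period $P$. The corresponding solution thus has periodic $U_k,R_k,J_k$, and $q_{k+l}$ is a fixed multiple of $q_k$. We have $\Im(-|g|/g)=\sqrt{1-\kappa^2}$ and $R_k+\ii J_k=\tan\phi_k/(1+|\tan\phi_k|^2)$. Hence
\begin{align}\label{URJ}
U_k=O(A^2),\qquad R_k=O(A),\qquad J_k=A\big(1+O(\varepsilon)\big).
\end{align}

\textit{Step 3: Show that this solution grows.} Averages are now taken over $[0,P]$. By \eqref{energy}, \eqref{URJ} and $h|g|\le6\kappa$,
\[
\frac{\Vert q_{k+1}\Vert^2}{\Vert q_k\Vert^2}-1=2h_k\big[b_kJ_k\Im g+O(\kappa|g|A^2)\big].
\]
This number is $O(h_k|g|A^2)$, so its square is $O(h_k\kappa|g|A^2)$. Taking logarithms and summing gives
\begin{align}\label{grow}
\frac1P\ln\frac{\Vert q_l\Vert}{\Vert q_0\Vert}=\av{bJ}\Im g+O(\kappa|g|A^2).
\end{align}

Case 1: arbitrary sampling. By \eqref{om}, $b_k=\frac12h_kA\nu(\sin\nu t_k+O(\varepsilon))$. Treating the two half periods separately,
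\[
\sum_{k<l}h_k^2\big(\sin\nu t_k+O(\varepsilon)\big)=h\cdot\frac2\nu-\frac h2\cdot\frac2\nu+O(\varepsilon hP)=\frac h\nu\big(1+O(\varepsilon)\big).
\]
With \eqref{URJ} and $1/n\ge K\kappa$, this gives $\av{bJ}=\frac{A^2}{4n}(1+O(\varepsilon))\ge K\kappa A^2/8$.

Case 2: periodic sampling. Write $b_k=hw_k/2+\epsilon_k$ as before. Over a period, the differences in \eqref{Jeq} sum to zero. By (c) and \eqref{URJ},
\[
\tfrac h2|\av{wJ}|\le3\kappa\av U=O(\kappa A^2).
\]
Since $|\alpha_k|^3=O(A^3/n^3)=O(\varepsilon B)$,
\[
\epsilon_k=\frac1h\int_{t_k}^{t_{k+1}}\theta_0(t)\dd t-\frac{\theta_0(t_k)+\theta_0(t_{k+1})}2+O(\varepsilon B).
\]
The trapezoidal error on the right has modulus at most $Lh^2/12=O(B)$. Its average over a period is exactly $B$: the first two terms of $\theta_0$ contribute zero, and the last contributes $B$ on every interval. By \eqref{URJ} and $1/n^2\ge K^2\kappa$,
\[
\av{\epsilon J}=AB\big(1+O(\varepsilon)\big)\ge\frac{A^2}{8n^2}\ge\frac{K\kappa A^2}8.
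\]

In both cases, $\av{bJ}\ge(K/8-O(1))\kappa A^2$. Since $\Im g\ge|g|/2$, the right side of \eqref{grow} is positive once $K$ exceeds an absolute constant. The solution then diverges exponentially.
\end{ProofC}

\end{document}
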